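\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\erfi}{erfi}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}
\title[Minimax Drift Estimation for mmfOU]{The Minimax Rate of Drift Estimation for multi-mixed Fractional Ornstein--Uhlenbeck Processes with Infinitely Many Components}
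\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the drift of a multi-mixed fractional Ornstein--Uhlenbeck (mmfOU) process can be estimated from $N$ observations at a fixed step, when its infinitely many Hurst indices and volatilities are unknown. The minimax root mean square error is $N^{-1/2}\exp\{(\kappa+o(1))\sqrt{\log N}\}$. The constant $\kappa>0$ is given explicitly by a complete elliptic integral and the inverse error function at a complex point. A generalized method of moments (GMM) estimator attains this rate, with the constant, for every step and every compact interval of Hurst indices in $(0,1)$.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}\label{sect:intro}

In the model of Langevin \cite{Langevin}, developed by Uhlenbeck and Ornstein \cite{UO} and by Doob \cite{Doob}, the velocity of a particle in a fluid solves
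\[
\dd U_t=-\lambda U_t\,\dd t+\dd X_t .
\]
The drift $\lambda>0$ measures friction, and $X$ is the accumulated random force. Cheridito, Kawaguchi and Maejima \cite{CKM} studied the case where $X$ is a fractional Brownian motion $B^H$. To allow forces of many different roughnesses, Maleki Almani and Sottinen \cite{AS1} took
\[
X=\sum_{i=1}^\infty\sigma_iB^{H_i},\qquad \sum_{i=1}^\infty\sigma_i^2<\infty,\qquad H_i\in I=[H_{\inf},H_{\sup}]\subset(0,1),
\]
with independent components. The stationary solution $U$ is the mmfOU process. Its law depends on $\theta=(\lambda,\mu)$, where $\mu=\sum_i\sigma_i^2\delta_{H_i}$.

In \cite{AS2} the same authors truncate the sum to a known number $n$ of terms. They estimate the resulting $2n+1$ parameters by the GMM of Barboza and Viens \cite{BV}, and state consistency and $\sqrt N$-asymptotic normality for a small step and a restricted drift. This leaves open what can be achieved in the untruncated model. There the unknown force can imitate a change of friction very closely. We determine how closely.

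We observe $U_0,U_\alpha,\ldots,U_{N\alpha}$ for a fixed $\alpha>0$. The parameter set is
\[
\Theta=\big\{(\lambda,\mu):\ \lambda\in[\lambda_{\inf},\lambda_{\sup}],\ \mu\text{ a measure on }I,\ \mu(I)\in[s_{\inf},s_{\sup}]\big\},
\]
where $0<\lambda_{\inf}<\lambda_{\sup}$, $0<s_{\inf}<s_{\sup}$ and $H_{\inf}<H_{\sup}$. We allow non-atomic $\mu$, defining $U$ by \eqref{eq:sdf} below. Our lower bound uses only finite mixtures. Put $H_*=\max(H_{\sup},\frac12)$ and
\begin{gather*}
a=\tfrac12+2(H_*-H_{\sup}),\qquad b=\tfrac12+2(H_*-H_{\inf}),\\
K=K(a,b)=\int_0^a\frac{\dd s}{\sqrt{(a^2-s^2)(b^2-s^2)}} .
\end{gather*}
Let $\erfi z=\frac2{\sqrt\pi}\int_0^z\e^{y^2}\dd y$. By Lemma \ref{lmm:root}, for each $x>0$ there is a unique $z_x$ with
\begin{equation}\label{eq:root}
\erfi z_x=\ii+\frac x\pi,\qquad \Re z_x>0,\qquad 0<\Im z_x^2<\frac\pi2 .
\end{equation}
Define
\[
\eta(x)=\Re z_x,\qquad \kappa(\lambda)=\eta(\alpha\lambda)\sqrt{2/K}.
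\]
Our main result, Theorem \ref{thm:main}, is
\begin{equation}\label{eq:main}
\inf_{\tilde\lambda}\sup_{\theta\in\Theta}\big(\E_\theta|\tilde\lambda-\lambda|^2\big)^{1/2}
=\frac1{\sqrt N}\exp\Big\{\big(\kappa(\lambda_{\sup})+o(1)\big)\sqrt{\log N}\Big\},
\end{equation}
where the infimum is over all estimators. Thus the price of not knowing the force is larger than every power of $\log N$ and smaller than every power of $N$. The factor $K$ accounts for the range of Hurst indices, and the factor $\eta$ for the sampling.

For a known Hurst index and a continuous record, the drift is estimable at the parametric rate. See \cite{KL,HN} for fractional noise and \cite{CK} for a sum of Brownian and fractional noise. Cai, Shang and Zhang \cite{CSZ} prove local asymptotic normality for the latter model with unknown parameters at high frequency. Al-Harby and Mliki \cite{AM} treat a linear trend plus a known finite number of fractional Brownian motions with distinct unknown indices. These results, like those of \cite{AS2}, concern finitely many parameters. We know of no published rate or lower bound for the problem in \eqref{eq:main}.

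Several of our tools are classical. Harmonic measure is the usual way to quantify analytic continuation \cite{Ransford,Trefethen}. Potentials whose density is limited by the density of the sampling points come from the theory of discrete orthogonal polynomials of Rakhmanov \cite{Rakhmanov} and Dragnev and Saff \cite{DS}. Two-point lower bounds and their dual form are developed in \cite{DL,PW}, and Gauss quadrature is used for mixtures in \cite{WY}. The new points are an identity that isolates the drift (Lemma \ref{lmm:drift}) and an explicit potential whose saddle point governs both bounds (Lemma \ref{lmm:saddle}). No theorem of \cite{AS2} is used.

We next collect the formulas that we need. By \cite{AS1}, the centered stationary Gaussian process $U$ has spectral density
\begin{equation}\label{eq:sdf}
f_\theta(x)=\int_Ic_H\frac{|x|^{1-2H}}{x^2+\lambda^2}\,\mu(\dd H),\qquad c_H=\frac{\sin(\pi H)\Gamma(1+2H)}{2\pi},
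\end{equation}
and autocovariance $\rho_\theta=\rho_{\lambda,\mu}=\int\rho_{\lambda,H}\,\mu(\dd H)$, where for $t\ge0$
\begin{equation}\label{eq:cov}
\rho_{\lambda,H}(t)=\frac{\Gamma(2H+1)}{2\lambda^{2H}}\Big\{\cosh\lambda t-\frac1{\Gamma(2H)}\int_0^{\lambda t}y^{2H-1}\cosh(\lambda t-y)\,\dd y\Big\}.
\end{equation}
We also write $\rho_{\lambda,\nu}$ for signed measures $\nu$. The function \eqref{eq:cov} is holomorphic in $\Re t>0$, grows at most polynomially in vertical strips, and satisfies
\begin{equation}\label{eq:ode}
(\lambda^2-\p^2)\rho_{\lambda,H}(t)=H(2H-1)t^{2H-2},\qquad \p=\dd/\dd t .
\end{equation}
Also $\rho_{\lambda,H}=2c_H\phi_{2-2H}$, where for $t>0$ and $0<\Re s<2$
\begin{equation}\label{eq:phi}
\phi_s(t)=\int_0^\infty\frac{x^{s-1}\cos tx}{x^2+\lambda^2}\,\dd x
=\frac12\sum_\pm\int_0^{\infty\e^{\pm\ii\pi/4}}\frac{x^{s-1}\e^{\pm\ii tx}}{x^2+\lambda^2}\,\dd x .
\end{equation}
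Since $|x^2+\lambda^2|\ge\lambda^2$ on these rays,
\begin{equation}\label{eq:decay}
|\p_\lambda^i\p_t^j\rho_{\lambda,H}(t)|\le Ct^{2H-2-j},\qquad t>0,\quad 0\le i,j\le2 .
\end{equation}

The process $U_{\alpha t}$ has parameter $(\alpha\lambda,\alpha^{2H}\mu(\dd H))$. This change keeps the drift and the total mass bounded away from $0$ and $\infty$, so \emph{in all proofs we take $\alpha=1$}. Put
\[
\beta=2H_*-1\in[0,1),\qquad p=\tfrac12-\beta\in(-\tfrac12,\tfrac12].
\]
Then $[a,b]=\{2-2H-p:H\in I\}$. The sampled process has spectral density $\bar f_\theta(x)=\sum_{q\in\Z}f_\theta(x+2\pi q)$, and
\begin{equation}\label{eq:fold}
c\le\bar f_\theta(x)\le C|x|^{-\beta},\qquad |x|\le\pi .
\end{equation}
If $\mu(\{H_{\sup}\})>0$, then also $\bar f_\theta(x)\ge c|x|^{-\beta}$, with $c$ depending on this weight.

Positive constants $c,C$ may change from line to line. They may depend on $\Theta$ and on a fixed $\eps$, but not on $N$ or on the large parameters $\ell,T$ below. We write $\N=\{1,2,\ldots\}$, $\Delta F(t)=F(t+1)-F(t)$, and $\|\tau\|$ for the total variation of a signed measure. Complex times $t$ lie on the Riemann surface of the logarithm. Square roots have nonnegative real part, so that
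\begin{equation}\label{eq:sqrt}
\Re\sqrt{-u}=\sqrt{(|u|-\Re u)/2},\qquad \Re\sqrt{-u-v}\le\Re\sqrt{-u}+\sqrt{|v|}.
\end{equation}

Section \ref{sect:gmm} defines the estimator. Section \ref{sect:tools} contains the analytic tools. Section \ref{sect:consistency} proves the upper bound in \eqref{eq:main}, and Section \ref{sect:optimality} proves the lower bound.

\section{Generalized Method of Moments Estimation}\label{sect:gmm}

As in \cite{BV,AS2}, the moments of our GMM \cite{Hansen} are variances of filtered observations. We use $O(\log^2N)$ filters, spread over all time scales.

\begin{dfn}
Let $L=\lceil\log N\rceil$. For $j\in\{1,2,4,8,\ldots\}$ and $1\le m\le L$ put
\[
\varphi_{j,m}(i)=\frac1j\sum_{q=0}^{j-1}\big(U_{(i-q)\alpha}-U_{(i-q-jm)\alpha}\big),\qquad V_{j,m}(\theta)=\E_\theta\,\varphi_{j,m}(i)^2 .
\]
If $jm\le N/4$, let $\hat V_{j,m}$ be the mean of $\varphi_{j,m}(i)^2$ over $N/2\le i\le N$. The GMM estimator $\hat\theta_N=(\hat\lambda_N,\hat\mu_N)$ is a measurable minimizer over $\Theta$ of
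\[
\hat Q_N(\theta)=\sum_{jm\le N/4}j^{2p}\big(\hat V_{j,m}-V_{j,m}(\theta)\big)^2 .
\]
\end{dfn}

Such a minimizer exists because $\Theta$ is compact and metrizable for weak convergence, and $\hat Q_N$ is continuous. For fixed $\lambda$, the minimization over $\mu$ is a convex least squares problem. Define
\[
d_N(\theta_1,\theta_2)=\sup_{j,m}\,j^p\,|V_{j,m}(\theta_1)-V_{j,m}(\theta_2)|,
\]
where $j$ runs over all powers of two and $1\le m\le L$.

\begin{lmm}\label{lmm:stat}
For every $\theta\in\Theta$ we have $\E_\theta\,d_N(\hat\theta_N,\theta)^2\le CL^7/N$.
\end{lmm}

\begin{proof}
Let $k=jm$. The transfer function of the filter has modulus
\[
G(x)=\frac{|1-\e^{\ii jx}|\,|1-\e^{\ii kx}|}{j\,|1-\e^{\ii x}|}\le\frac Cj\min\big(k^2|x|,|x|^{-1}\big).
\]
By \eqref{eq:fold}, Wick's formula and Parseval's identity, the unbiased estimator $\hat V_{j,m}$ satisfies
\[
\operatorname{Var}\hat V_{j,m}\le\frac CN\int_{-\pi}^\pi G^4\bar f_\theta^2\le\frac{Ck^{4-2p}}{Nj^4}\le\frac{CL^5}{Nj^{2p}} .
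\]
Hence $\E_\theta\hat Q_N(\theta)\le CL^7/N$. Since $\hat Q_N(\hat\theta_N)\le\hat Q_N(\theta)$, the terms of $d_N(\hat\theta_N,\theta)$ with $k\le N/4$ are at most $2\hat Q_N(\theta)^{1/2}$. For $k>N/4$ we have, on all of $\Theta$,
\[
j^pV_{j,m}=j^p\int_{-\pi}^\pi G^2\bar f_\theta\le Cm^{2-p}k^{-1/2}\le CL^{5/2}N^{-1/2}.\qedhere
\]
\end{proof}

\section{Interpolation and Continuation}\label{sect:tools}

We first check that the constant is well defined.

\begin{lmm}\label{lmm:root}
For each $x>0$, \eqref{eq:root} has exactly one solution. The function $\eta$ is a continuous increasing bijection of $(0,\infty)$.
\end{lmm}

\begin{proof}
Write $z=\eta+\ii\xi$ with $\eta>0$. As $\erfi z\to\ii$ when $\xi\to\infty$,
\[
\erfi z-\ii=\frac2{\sqrt\pi}\,\e^{\eta^2}\int_\xi^\infty\e^{-y^2}(\sin2\eta y-\ii\cos2\eta y)\,\dd y .
\]
The cosine integral is positive at $\xi=0$ and has negative derivative on $(0,\pi/(4\eta))$. At the right endpoint it is negative, being an alternating sum with decreasing terms. So it has one zero $\xi(\eta)$ in this interval, and $\xi(\eta)$ is smooth. At this zero $x(\eta)=\pi(\erfi z-\ii)$ is real. Differentiation gives $z'=x'\e^{-z^2}/(2\sqrt\pi)$, and taking real parts,
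\[
x'(\eta)=2\sqrt\pi\,\e^{\eta^2-\xi^2}/\cos(2\xi\eta)>0 .
\]
In particular $x(\eta)\to\infty$ as $\eta\to\infty$. The sine integral shows that $x(\eta)\to0$ as $\eta\to0$.
\end{proof}

Consider the function
\begin{equation}\label{eq:Z}
Z(z)=\sqrt\pi\,\e^{-z^2}(\ii-\erfi z)=\ii\int_0^\infty\e^{-y^2/4+\ii zy}\,\dd y .
\end{equation}
The two expressions agree because both solve $Z'=-2-2zZ$ with $Z(0)=\ii\sqrt\pi$. For $\Im u\le0$ write $u=-z^2$ with $z$ in the closed first quadrant, and define
\[
P(u)=P(\bar u)=\Re\big(z+\tfrac12Z(z)\big).
\]
Throughout, the numbers $T$ and $t_0$ are related by
\[
T=2\sqrt\pi\,t_0 .
\]

\begin{lmm}\label{lmm:saddle}
The function $P$ increases with $|\Im u|$, and
\begin{equation}\label{eq:P}
\max\big(0,\Re\sqrt{-u}-1\big)\le P(u)\le\Re\sqrt{-u}.
\end{equation}
Let $\eta=\eta(\lambda)$, $\psi=\Im z_\lambda^2$ and $E(t)=TP(\log(t/t_0))+\lambda\Re t$. Then:
\begin{itemize}
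\item[(i)] $E\ge\eta T$ on the rays $\arg t=\pm\psi$.
\item[(ii)] $E\le\eta T$ on the arc $t=t_0\e^{-(\eta+\ii\xi)^2}$, $0\le\xi\le\pi/(2\eta)$. On the ray $\arg t=-\pi$ from the end of this arc to infinity, $E\le\eta T-\lambda|t|$.
\item[(iii)] $E(x+\ii y)\le E(x)+\pi|y|$ for $x>0$. Also $|E'(x)|\le C$ when $x/t_0$ stays in a compact subset of $(0,\infty)$.
\end{itemize}
\end{lmm}

\begin{proof}
In the closed upper half-plane $|Z|\le\sqrt\pi$. There $\Im Z>0$, since its boundary values are $\sqrt\pi\e^{-z^2}$. In the first quadrant
\[
-\Re Z=\int_0^\infty\e^{-y^2/4-y\Im z}\sin(y\Re z)\,\dd y\in[0,2\Re z].
\]
This proves \eqref{eq:P}. We have
\begin{equation}\label{eq:dP}
\frac{\dd}{\dd u}\big(z+\tfrac12Z\big)=\tfrac12Z,
\end{equation}
so the derivative of $P$ with respect to $|\Im u|$ is $\frac12\Im Z>0$.

For $t=t_0\e^{-z^2}$, formulas \eqref{eq:root} and \eqref{eq:Z} give
\[
\frac{E(t)}T=\Re\Big(z-\e^{-z^2}\int_{z_\lambda}^z\e^{y^2}\dd y\Big)=\eta+\Re\int_{z_\lambda}^z\big(1-\e^{y^2-z^2}\big)\,\dd y .
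\]
For (i), integrate along the hyperbola $\Im y^2=\psi$. The integrand is real and has the sign of $\Re\dd y$. For (ii), let $z=\eta+\ii\xi$ and integrate vertically. The last term becomes
\[
\int_{\Im z_\lambda}^{\xi}\e^{\xi^2-v^2}\sin\big(2\eta(v-\xi)\big)\,\dd v,
\]
which is nonpositive because $2\eta|v-\xi|\le\pi$. On the ray in (ii) we have $P\le\Re z\le\eta$.

Finally, the $t$-derivative of $T(z+\frac12Z)$ is $\pi(\ii-\erfi z)$. This bounds $E'$, and shows that $\p_yE(x-\ii y)=\pi(1-\Im\erfi z)$ for $y>0$. Here $0<\Im z^2<\pi/2$. Integrating $\erfi'$ vertically from the real axis gives $\Im\erfi z\ge0$, which proves (iii).
\end{proof}

The next lemma realizes $TP$ by an entire function whose zeros correspond to sampling times. Write $u_k=\log(k/t_0)$ for $k\in\N$.

\begin{lmm}\label{lmm:S}
Let $t_0\in\N+\frac12$. There are a set $\cN\subset\N$ containing all $k<t_0$, and an entire function $S$ whose zeros are simple and are the points $u_k$, $k\in\cN$, with the following properties. For an absolute constant $C$ and $\Pi(u)=(T(2+|u|))^C$:
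\begin{itemize}
\item[(i)] $|S(u)|$ and $|S(u)/(u-u_k)|$, $k\in\cN$, are at most $\Pi(u)\e^{TP(u)}$;
\item[(ii)] $|S(u)|\ge d^C\e^{TP(u)}/\Pi(u)$ if $u$ is at distance at least $d\in(0,1]$ from the zeros;
\item[(iii)] $|S'(u_k)|\ge(Tk)^{-C}$ for $k\in\cN$.
\end{itemize}
\end{lmm}

\begin{proof}
Let $\varrho(t)=1$ for $t\le t_0$ and $\varrho(t)=\erfc\sqrt{\log(t/t_0)}$ for $t>t_0$. Let $\mathfrak m$ be the image of the measure $\varrho(t)\dd t$ on $(0,\infty)$ under $v=\log(t/t_0)$. Its density is at most $t_0$, and is $O(v^{-1/2})$ as $v\to\infty$.

The function $TP$ is continuous, and harmonic off $\R$. By \eqref{eq:dP} and \eqref{eq:Z}, its Riesz measure is $\frac T{2\pi}\Im Z\,\dd v=\mathfrak m(\dd v)$. Hence $\int\log|1-u/v|\,\mathfrak m(\dd v)-TP(u)$ is harmonic in $\CC$. It is bounded above by $O(1+|u|^{1/2})$ and vanishes at $0$. Therefore
\[
TP(u)=\int\log|1-u/v|\,\mathfrak m(\dd v).
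\]
Let $\cN$ consist of those $k$ with $\lfloor\int_0^k\varrho\rfloor>\lfloor\int_0^{k-1}\varrho\rfloor$, and put
\[
\mathfrak n=\sum_{k\in\cN}\delta_{u_k},\qquad S(u)=\prod_{k\in\cN}(1-u/u_k).
\]
Since $\varrho\le1$, the distribution functions of $\mathfrak n$ and $\mathfrak m$ differ by at most $2$. In particular the product converges.

For $0<d\le1/(4t_0)$ let
\[
l(v)=\log\max(|v-u|,d)-\log\max(|v|,d),\qquad v\in\R .
\]
The density bound gives $|\int l\,\dd\mathfrak m-TP(u)|\le C$. The function $l$ vanishes at $\pm\infty$ and has variation at most $C\log((2+|u|)/d)$. Integration by parts yields
\[
\Big|\int l\,\dd\mathfrak n-TP(u)\Big|\le C\log\frac{2+|u|}d .
\]
All $|u_k|$ are at least $d$. So $\exp\int l\,\dd\mathfrak n$ dominates both $|S(u)|$ and $d|S(u)/(u-u_k)|$, and equals $|S(u)|$ if no zero is closer than $d$ to $u$. This proves (i) and (ii). For $u=u_k$ and $d=1/(4kt_0)$ it equals $d|S'(u_k)|$, which proves (iii).
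\end{proof}

The elliptic integral enters through harmonic measure. For $0<a'<b'$ and $\Re s\ge0$ put
\[
\omega_{a',b'}(s)=\frac1{K(a',b')}\Re\int_s^\infty\frac{\dd y}{\sqrt{(y^2-a'^2)(y^2-b'^2)}} .
\]
Here, exceptionally, the root is the branch asymptotic to $y^2$, with cuts $\pm[a',b']$. The period around $[a',b']$ is imaginary, so $\omega_{a',b'}$ is harmonic off this segment. It vanishes on the imaginary axis. It equals $1$ on $[a',b']$, as the substitution $y\mapsto a'b'/y$ shows. Thus it is positive in $\Re s>0$. Expanding in odd powers of $1/s$, we get
\begin{equation}\label{eq:omega}
\omega_{a',b'}(s)=\frac{1+O(|s|^{-2})}{K(a',b')}\,\Re\frac1s,\qquad s\to\infty .
\end{equation}

In the next two lemmas $\tau$ is a signed measure on $[a',b']$, $\eps>0$, $\ell\ge1$, and
\[
T_1=2(1+\eps)\sqrt{\ell/K(a',b')}.
\]

\begin{lmm}\label{lmm:growth}
Let $F(u)=\int\e^{-\gamma u}\tau(\dd\gamma)$. If $|F|\le A$ on $[0,\infty)$ and $\|\tau\|\le A\e^\ell$, then, with $C=C(a',b',\eps)$,
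\[
|F(u)|\le A\exp\big(T_1\Re\sqrt{-u}+C\sqrt\ell+C|u|\big),\qquad u\in\CC .
\]
\end{lmm}

\begin{proof}
For small $\eps'>0$ put $G(s)=\int(\gamma+\eps'-s)^{-1}\tau(\dd\gamma)$ and $\omega=\omega_{a'+\eps',b'+\eps'}$. On the imaginary axis $G(s)=\int_0^\infty F(u)\e^{(s-\eps')u}\dd u$, so $|G|\le A/\eps'$. On the level curve $\omega=1/(1+\eps')$ we have $|G|\le CA\e^\ell$. The maximum principle gives $|G|\le CA\e^{(1+\eps')\ell\omega}$ between the axis and this curve. By \eqref{eq:omega}, if $\eps'$ is small and $Y$ is large,
\[
|G(s)|\le CA\exp\big(\tfrac14T_1^2\Re(1/s)\big),\qquad \Re s\ge0,\quad|s|\ge Y .
\]
Let $-u=r\e^{\ii\vartheta}$ with $r\ge1$ and $|\vartheta|\le\pi$, and let $R=\max(Y,T_1/(2\sqrt r))$. Then
\[
\e^{-\eps'u}F(u)=-\frac1{2\pi\ii}\oint G(s)\e^{-su}\,\dd s
\]
over the boundary of the right half-disc of radius $R$. For $s=R\e^{\ii\chi}$ on the arc,
\[
\tfrac14T_1^2\Re(1/s)-\Re(su)\le Rr\big(\cos\chi+\cos(\chi+\vartheta)\big)\le2Rr\cos(\vartheta/2).
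\]
On the diameter, $-\Re(su)\le Rr|\sin\vartheta|\le2Rr\cos(\vartheta/2)$. Since
\[
2Rr\cos(\vartheta/2)\le T_1\Re\sqrt{-u}+2Yr
\]
and $R\le C\sqrt\ell$, the claim follows for $|u|\ge1$. The maximum principle extends it to $|u|<1$.
\end{proof}

It suffices to know that such a function is small at a moderately dense set of times.

\begin{lmm}\label{lmm:sample}
Let $F(t)=\int t^{-\gamma}\tau(\dd\gamma)$ with $\|\tau\|\le A\e^\ell$. Suppose that for each $t\ge10$ there is $y>0$ with $|y-t|\le C_0(1+t/\ell)$ and $|F(y)|\le A$. Then there is $C=C(a',b',\eps,C_0)$ such that for $\ell\ge C$
\begin{align}
|F(t)|&\le2A\e^{C\ell/t},&&t>0,\label{eq:real}\\
|F(\sqrt\ell\,\e^u)|&\le A\exp\big(T_1\Re\sqrt{-u}+C\sqrt\ell+C|u|\big),&&u\in\CC.\label{eq:complex}
\end{align}
\end{lmm}

\begin{proof}
Let $\Phi(t)=F(t)\e^{-B\ell/t}$, where $B$ is large. The constants $C_1,\ldots,C_4$ below do not depend on $B$. As $\Phi$ vanishes at $0$ and $\infty$, the function $|\Phi|$ attains its maximum $A_*$ over $(0,\infty)$ at some $t_*$. We show that $A_*\le2A$, and may assume $A_*\ge A$.

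For $t'\ge1$, Lemma \ref{lmm:growth} applied to $u\mapsto F(t'\e^u)$ gives, for complex $t$,
\begin{equation}\label{eq:boot}
|F(t)|\le A_*\exp\big\{B\ell/t'+C_1\sqrt\ell\,(1+|\log(t/t')|)\big\}.
\end{equation}
Take $t'=B\sqrt\ell$ and $t=t_*$. Then $x=t'/t_*$ satisfies $x\le1+C_1(1+|\log x|)$. Hence $t_*\ge B\sqrt\ell/C_2$, which exceeds $10$ for large $B$.

Now take $t'=t_*$ in \eqref{eq:boot}. We get $|\Phi|\le A_*\e^{C_3\sqrt\ell}$ in the disc $|t-t_*|\le t_*/2$, while $|\Phi|\le A_*$ on its real diameter. In each half-disc, the harmonic measure of the semicircle is $O(|\Im t|/t_*)$ for $|t-t_*|\le t_*/4$. Therefore $|\Phi|\le C_4A_*$ for $|t-t_*|\le t_*/(4\sqrt\ell)$. By the Schwarz lemma,
\[
|\Phi(t)|\ge A_*/2\qquad\text{for }|t-t_*|\le t_*/(16C_4\sqrt\ell).
\]
For large $B$ and $\ell$ this radius exceeds $C_0(1+t_*/\ell)$. The hypothesis then gives $A_*\le2A$, which is \eqref{eq:real}. Lemma \ref{lmm:growth} applied to $u\mapsto F(\sqrt\ell\e^u)$ now gives \eqref{eq:complex}.
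\end{proof}

\section{Consistency}\label{sect:consistency}

Fix $\theta_1,\theta_2\in\Theta$. Put $g=\rho_{\theta_1}-\rho_{\theta_2}$, $D=\lambda_2^2-\lambda_1^2$ and
\[
r_i(t)=\int_IH(2H-1)(2H-2)\,t^{2H-3}\,\mu_i(\dd H),\qquad i=1,2 .
\]
By \eqref{eq:ode},
\begin{align}
h&:=(\lambda_2^2-\p^2)g'=D\rho_{\theta_1}'+r_1-r_2,\label{eq:h}\\
w&:=(\lambda_1^2-\p^2)h=Dr_1+(\lambda_1^2-\p^2)(r_1-r_2).\label{eq:w}
\end{align}
So $t^{1+p}(r_1-r_2)$ and $t^{1+p}w$ have the form $\int t^{-\gamma}\tau(\dd\gamma)$ with $\|\tau\|\le C$, where $\tau$ lives on $[a,b]$ and on $[a,b+2]$ respectively.

To pass from derivatives to samples we use the commuting operators
\[
\cA_jF(t)=\int_0^jF(t+y)\,\dd y,\qquad
\cB_{\lambda,j}F(t)=\int_{-j}^j\frac{\sinh\lambda(j-|y|)}\lambda F(t+y)\,\dd y .
\]
Their kernels are nonnegative, and that of $\cB_{\lambda,j}$ has mass at least $c\cosh\lambda j$ for $j\ge1$. Moreover,
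\begin{equation}\label{eq:AB}
\begin{aligned}
\cA_jF'(t)&=F(t+j)-F(t),\\
\cB_{\lambda,j}(\lambda^2-\p^2)F(t)&=2\cosh(\lambda j)F(t)-F(t+j)-F(t-j).
\end{aligned}
\end{equation}
We omit the index $j$ when $j=1$. The function $W=\cB_{\lambda_1}\cB_{\lambda_2}\cA w$ is holomorphic on the part $|t|>3$ of the Riemann surface.

\begin{lmm}\label{lmm:drift}
For every integer $k\ge5$,
\begin{align*}
|\lambda_1-\lambda_2|\le{}&C\e^{\lambda_1k}\max_{i\in\Z,\,|i-k|\le2}|\Delta g(i)|\\
&+C\int_\R\e^{-2\pi|y|}\,\Big|\int_{k+\frac12+\ii y}^{\infty\e^{-\ii\pi}}\e^{\lambda_1t}W(t)\,\dd t\Big|\,\dd y ,
\end{align*}
where the inner path stays in $|t|>3$.
\end{lmm}

\begin{proof}
Write $\lambda=\lambda_1$ and $\cL F(t)=\e^{-\lambda t}\int_t^{\infty\e^{-\ii\pi}}\e^{\lambda y}F(y)\dd y$. On mixtures of powers, $\cL$ commutes with $\p$ and satisfies $\cL(\lambda+\p)F=-F$. By \eqref{eq:ode},
\[
(\lambda-\p)\rho_{\lambda,H}+\cL\big[H(2H-1)t^{2H-2}\big]=\chi_H\e^{-\lambda t}
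\]
for a constant $\chi_H$. For $H>\frac12$, letting $t\downarrow0$ and using \eqref{eq:cov} gives
\[
\chi_H=\tfrac12\Gamma(2H+1)\lambda^{1-2H}\big(1-\e^{-2\pi\ii H}\big).
\]
By analyticity in $H$ this holds on $(0,1)$. The real part of $\chi_H$ is $\Gamma(2H+1)\lambda^{1-2H}\sin^2\pi H$, which is at least $c$ on $I$. Since $\mu_1$ is a positive measure, $\chi=\int\chi_H\,\mu_1(\dd H)$ satisfies $|\chi|\ge c$.

Integrate the identity against $\mu_1$ and differentiate in $t$. With \eqref{eq:h} and \eqref{eq:w} we obtain
\begin{equation}\label{eq:stokes}
(\lambda-\p)h+\cL w=-\lambda\chi D\,\e^{-\lambda t},\qquad\Re t>0 .
\end{equation}
Put
\begin{align*}
Y(t)&=\cB_{\lambda_2}\cA h(t)=2\cosh(\lambda_2)\Delta g(t)-\Delta g(t+1)-\Delta g(t-1),\\
X(t)&=\e^{\lambda t}\big(\e^\lambda Y(t)-Y(t+1)\big).
\end{align*}
Integration by parts gives $\e^{\lambda t}\cB_\lambda(\lambda-\p)Y(t)=\int_{t-1}^tX$. So applying $\cB_\lambda\cB_{\lambda_2}\cA$ to \eqref{eq:stokes} yields
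\begin{equation}\label{eq:stokes2}
\int_{t-1}^tX(y)\,\dd y+\int_t^{\infty\e^{-\ii\pi}}\e^{\lambda y}W(y)\,\dd y=\chi'D,\qquad\Re t>4,
\end{equation}
with a constant $\chi'$ such that $|\chi'|\ge c$.

Next integrate a primitive of $X$ against $\pi^2/\sin^2\pi t$ around the strip $|\Re t-k|\le\frac12$. As $X$ grows at most polynomially there, the residue theorem gives
\[
X(k)=\int_\R\frac\pi{2\cosh^2\pi y}\int_{k-\frac12+\ii y}^{k+\frac12+\ii y}X(t)\,\dd t\,\dd y .
\]
The lemma follows by averaging \eqref{eq:stokes2} over $t=k+\frac12+\ii y$ with the probability density $\pi/(2\cosh^2\pi y)$.
\end{proof}

\begin{thm}\label{thm:stable}
Let $\eps>0$. For all large $N$ and all $\theta_1,\theta_2\in\Theta$,
\[
|\lambda_1-\lambda_2|\le\max\big\{d_N(\theta_1,\theta_2),N^{-1/2}\big\}\exp\big\{(\kappa(\lambda_1)+\eps)\sqrt{\log N}\big\}.
\]
\end{thm}

\begin{proof}
Denote the maximum by $\delta$. Put $\ell=\frac12\log N$, so that $\delta\ge\e^{-\ell}$, and put $\eta=\eta(\lambda_1)$.

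\emph{Step 1: bounds at real times.} Let $g_j(t)=j^{-2}\sum_{|q|<j}(j-|q|)g(t+q)$, and define $w_j$ from $w$ in the same way. Since
\[
V_{j,m}(\theta_1)-V_{j,m}(\theta_2)=2\big(g_j(0)-g_j(jm)\big),
\]
for every power of two $j$ we have
\begin{equation}\label{eq:data}
|g_j(jm+j)-g_j(jm)|\le\delta j^{-p},\qquad1\le m<L .
\end{equation}
Given $t\ge10$, let $j$ be the least power of two with $t\le j(L-3)$, and let $m=\lfloor t/j\rfloor$. For large $N$ we have $10\le m\le L-3$ and $j\le C(1+t/\ell)$.

By \eqref{eq:AB}, the number $\cB_{\lambda_1,j}\cB_{\lambda_2,j}\cA_jw_j(jm)$ is a combination of five of the increments \eqref{eq:data}. Divide it by the masses of the kernels. The result is an average of $w$ over $[t-4j,t+4j]$, and its modulus is at most $C\delta j^{-1-p}\le C\delta\ell^2t^{-1-p}$. As $w$ is real and continuous, there is $y\in[t-4j,t+4j]$ with
\begin{equation}\label{eq:points}
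|y^{1+p}w(y)|\le C\delta\ell^2 .
\end{equation}
Omitting $\cB_{\lambda_1,j}$, we get the same statement for $h$.

Now \eqref{eq:real} gives $|w(t)|\le C\delta\ell^2$ for $t\ge\ell$. This bounds $W(k)$ for $k>L-3$. For $k\le L-3$ we use \eqref{eq:AB} and \eqref{eq:data} with $j=1$. Thus
\begin{equation}\label{eq:nodes}
|W(k)|\le C\delta\ell^2\qquad\text{for all integers }k\ge4 .
\end{equation}

\emph{Step 2: from a growth bound to the drift.} Suppose that $T_1$ is a fixed positive multiple of $\sqrt\ell$ and that
\begin{equation}\label{eq:apriori}
|w(\sqrt\ell\,\e^u)|\le\delta\exp\big(T_1\Re\sqrt{-u}+C\sqrt\ell+C|u|\big),\qquad u\in\CC .
\end{equation}
We claim that for large $N$
\begin{equation}\label{eq:claim}
|\lambda_1-\lambda_2|\le\delta\ell^C\e^{(1+\eps)\eta T_1}.
\end{equation}

Let $t_0$ be the least element of $\N+\frac12$ with $T\ge(1+\eps)T_1$, and from now on write $t=t_0\e^u$. Consider the parabolic region $\Omega=\{u:\Re\sqrt{-u}\le R\}$. In $\Omega$ we have $\Re u\ge-R^2$ and $|u|\le\Re u+2R^2$. So for fixed $R$ and large $N$ we have $|t|>4$ in $\Omega$, and \eqref{eq:apriori} and \eqref{eq:sqrt} give
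\[
|W(t)|\le C_R\,\delta\,|t|^C\exp\big(T_1R+C_1\sqrt\ell\big),\qquad u\in\Omega,
\]
with $C_1$ independent of $R$. Fix $R$ so large that $T_1R+C_1\sqrt\ell\le T(R-1)$, and that
\[
\Omega_0=\{u:\Re u\ge-\eta^2-1,\ |\Im u|\le\pi\}
\]
lies in $\Omega$ at distance at least $1$ from $\p\Omega$. Increasing $R$ by $o(1)$, we may assume $t_0\e^{-R^2}\in\N+\frac12$. Then $\p\Omega$ is at distance at least $c/T$ from all $u_k$.

Take $S$ from Lemma \ref{lmm:S}, and put $F(u)=t^{-n_0}W(t)$ for a large constant $n_0$. For $u\in\Omega_0$ the residue theorem gives
\[
F(u)=\sum_{k\in\cN,\,u_k\in\Omega}\frac{F(u_k)\,S(u)}{S'(u_k)(u-u_k)}+\frac{S(u)}{2\pi\ii}\int_{\p\Omega}\frac{F(v)\,\dd v}{S(v)(v-u)} .
\]
To justify this, cut $\Omega$ at $|t|=n+\frac12$ and let the integer $n$ tend to infinity. By Lemma \ref{lmm:S}(ii), the integral over the cut tends to zero when $n_0$ is large.

We bound the sum by \eqref{eq:nodes} and Lemma \ref{lmm:S}(i),(iii). On $\p\Omega$ we have $P\ge R-1$. So Lemma \ref{lmm:S}(ii) and the choice of $R$ bound the integral by $\delta\ell^C$. Hence, with $E$ as in Lemma \ref{lmm:saddle} for $\lambda=\lambda_1$,
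\begin{equation}\label{eq:WE}
|\e^{\lambda_1t}W(t)|\le\delta\ell^C|t|^C\e^{E(t)},\qquad u\in\Omega_0 .
\end{equation}

Apply Lemma \ref{lmm:drift} with $k=\lfloor t_0\e^{-\eta^2}\rfloor$, which lies in $[5,L-3]$ for large $N$. Since $\lambda_1k\le E(t_0\e^{-\eta^2})\le\eta T$, the first term there is at most $C\delta\e^{\eta T}$. In the second term, go vertically from $k+\frac12+\ii y$ to $k+\frac12$, horizontally to $t_0\e^{-\eta^2}$, and then along the arc and the ray of Lemma \ref{lmm:saddle}(ii). On the first three pieces $E\le\eta T+C+\pi|y|$, and on the ray $E\le\eta T-\lambda_1|t|$. By \eqref{eq:WE}, the second term is at most $\delta\ell^C\e^{\eta T}$. This proves \eqref{eq:claim}.

\emph{Step 3: two applications of Step 2.} By \eqref{eq:points} and Lemma \ref{lmm:sample} on $[a,b+2]$, the bound \eqref{eq:apriori} holds with $T_1=C\sqrt\ell$. So \eqref{eq:claim} gives $|D|\le\delta\e^{C\sqrt\ell}$.

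By \eqref{eq:decay}, $t^{1+p}\rho_{\theta_1}'(t)$ is bounded for $t\ge1$. Therefore \eqref{eq:h} and the version of \eqref{eq:points} for $h$ show that $t^{1+p}(r_1-r_2)$ satisfies the hypothesis of Lemma \ref{lmm:sample} with $A=\delta\e^{C\sqrt\ell}$, now on the smaller interval $[a,b]$. Thus $r_1-r_2$ obeys the bound \eqref{eq:apriori} with
\[
T_1=2(1+\eps)\sqrt{\ell/K}=(1+\eps)\sqrt{2/K}\sqrt{\log N}.
\]
By \eqref{eq:w}, \eqref{eq:sqrt} and Cauchy's estimates on unit discs in the variable $u$, so does $w$. Applying \eqref{eq:claim} again, we get
\[
|\lambda_1-\lambda_2|\le\delta\ell^C\exp\big\{(1+\eps)^2\kappa(\lambda_1)\sqrt{\log N}\big\}.
\]
All constants are uniform on $\Theta$, and $\eps$ is arbitrary.
\end{proof}

\begin{thm}\label{thm:upper}
Let $\eps>0$. For all large $N$ and all $\theta=(\lambda,\mu)\in\Theta$, the GMM estimator satisfies
\[
\big(\E_\theta|\hat\lambda_N-\lambda|^2\big)^{1/2}\le N^{-1/2}\exp\big\{(\kappa(\lambda)+\eps)\sqrt{\log N}\big\}.
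\]
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:stable} with $\eps/2$, $\theta_1=\theta$ and $\theta_2=\hat\theta_N$, and then Lemma \ref{lmm:stat}.
\end{proof}

\begin{rem}
The estimator $\hat\mu_N$ is consistent as well. Step 3 gives $|r_1(t)-r_2(t)|\le\delta N^{o(1)}$ for each fixed $t>0$. By Lemma \ref{lmm:stat}, every subsequence has a further one along which $\delta N^{1/4}\to0$ almost surely. Along it, uniqueness of Laplace transforms shows that every weak limit point of $\hat\mu_N$ agrees with $\mu$ off $H=\frac12$. The moment $V_{1,1}$ then determines the weight at $\frac12$. So $\hat\mu_N\to\mu$ weakly in probability, for every step $\alpha$.
\end{rem}

\section{Asymptotic Optimality}\label{sect:optimality}

We now show that a small change of the force can hide a change of the drift of the size in Theorem \ref{thm:upper}. For a sequence $g=(g(k))_{k\ge0}$ put
\[
\|g\|_*=\sup_{k\ge1}k^{2+p}|\Delta^2g(k-1)|.
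\]
Let $\mathrm{TV}_N(\theta_1,\theta_2)$ be the total variation distance between the laws of the sample under $\theta_1$ and $\theta_2$.

\begin{lmm}\label{lmm:tv}
Suppose that $\bar f_{\theta_1}\ge c|x|^{-\beta}$ and $|\bar f_{\theta_1}-\bar f_{\theta_2}|\le\eps_1|x|^{-\beta}$ on $[-\pi,\pi]$, and that $\|\rho_{\theta_1}-\rho_{\theta_2}\|_*\le\eps_2$. Then for $N\ge2$
\[
\mathrm{TV}_N(\theta_1,\theta_2)\le C\big(\eps_1+\eps_2\sqrt{N\log N}\big).
\]
\end{lmm}

\begin{proof}
Let $g=\rho_{\theta_1}-\rho_{\theta_2}$. By \eqref{eq:decay}, $g(k)\to0$ and $\sum_kk|\Delta^2g(k-1)|<\infty$. So $g(j)=\sum_{k\ge1}(k-|j|)_+\Delta^2g(k-1)$, and almost everywhere
\[
|\bar f_{\theta_1}(x)-\bar f_{\theta_2}(x)|=\frac1{2\pi}\Big|\sum_{k\ge1}\Delta^2g(k-1)\frac{\sin^2(kx/2)}{\sin^2(x/2)}\Big|\le C\eps_2|x|^{-\beta-1/2}.
\]
Let $\Sigma_1,\Sigma_2$ be the covariance matrices of the sample. The matrix $M=\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-\mathrm{Id}$ represents multiplication by $\bar f_{\theta_2}/\bar f_{\theta_1}-1$, compressed to the polynomials in $\e^{\ii x}$ of degree at most $N$ in $L^2(\bar f_{\theta_1})$. Hence its Hilbert--Schmidt norm satisfies
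\[
\|M\|_{\rm HS}^2\le\int_{-\pi}^\pi\frac{(\bar f_{\theta_1}-\bar f_{\theta_2})^2}{\bar f_{\theta_1}}\,k_N,\qquad k_N(x)=\sup_Q\frac{|Q(x)|^2}{\int|Q|^2\bar f_{\theta_1}},
\]
where $Q$ runs over these polynomials.

The function $|Q|^2$ is reproduced by convolution with a de la Vall\'ee Poussin kernel, which is bounded by $CN(1+N|y|)^{-2}$ on $[-\pi,\pi]$. Together with $\bar f_{\theta_1}\ge c|x|^{-\beta}$, this gives $k_N(x)\le CN(|x|+1/N)^\beta$. Splitting the integral at $|x|=1/N$, we obtain
\[
\|M\|_{\rm HS}^2\le C(\eps_1^2+\eps_2^2N\log N).
\]
If $\|M\|_{\rm HS}>\frac12$, the claim is trivial. Otherwise the Kullback--Leibler divergence $\frac12\operatorname{tr}(M-\log(\mathrm{Id}+M))$ is at most $\|M\|_{\rm HS}^2$, and Pinsker's inequality applies.
\end{proof}

In the next two lemmas $\lambda$ and $\eps\in(0,\frac12)$ are fixed, and $\ell\to\infty$. We consider functionals
\begin{equation}\label{eq:Lambda}
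\Lambda(g)=\sum_{k\ge1}v_k\,k^{2+p}\Delta^2g(k-1),\qquad\sum_{k\ge1}|v_k|\le1,
\end{equation}
that almost vanish on the model with drift $\lambda$. That is, for a fixed $C_0$,
\begin{equation}\label{eq:vanish}
\max_{H\in I}|\Lambda(\rho_{\lambda,H})|\le C_0\e^{-\ell}.
\end{equation}
A sequence defined only for $k\ge1$, such as $e_s(k)=k^{-s}$, is given the value $0$ at $k=0$.

\begin{lmm}\label{lmm:orth}
For large $\ell$, uniformly over $\Lambda$ satisfying \eqref{eq:Lambda} and \eqref{eq:vanish}, the following hold.
\begin{itemize}
\item[(i)] $|\Lambda(\mathbf 1_{\{0\}})|\le\e^{-c\ell}$, and $|\Lambda(e_s)|\le\e^{-c\ell}$ for $s$ in any fixed compact subset of $\{\Re s>\max(p,0)\}$.
\item[(ii)] Let $t_0\ge1$ and $T\le2(1-\eps)\sqrt{\ell/K}$. Let $F$ be entire, with
\[
|F(u)|\le(2+|u|)^{C_1}\exp(T\Re\sqrt{-u})
\]
for a fixed $C_1$. Then $f(k)=k^{-3}F(u_k)$ satisfies $|\Lambda(f)|\le\e^{-c\ell}$.
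\end{itemize}
\end{lmm}

\begin{proof}
We continue $\Xi(s)=\Lambda(\phi_s)$ analytically. For $t>0$, the second formula in \eqref{eq:phi} defines $\phi_s(t)$ on $\Re s>0$ and $\phi_s''(t)$ on $\Re s>-2$. So for $k\ge2$ the term $\Delta^2\phi_s(k-1)$ is holomorphic in $\Re s>-2$ and is $O(k^{-2-\Re s})$, locally uniformly in $s$. The term with $k=1$ is holomorphic in $|\Re s|<2$ by the first formula in \eqref{eq:phi}. In $\Re s>0$ its only singularities are those of
\[
\phi_s(0)=\frac{\pi\lambda^{s-2}}{2\sin(\pi s/2)} .
\]
Thus $\Xi_0(s)=\Xi(s)\sin(\pi s/2)/s$ is holomorphic in $\Re s>p$, and is bounded on bounded sets uniformly in $\Lambda$. By \eqref{eq:vanish} it is $O(\e^{-\ell})$ on $p+[a,b]$.

Let $\omega=\omega_{a,b}$. Apply the maximum principle to $\log|\Xi_0(s)|+\ell\omega(s-p)$ in the half-disc $\Re s>p$, $|s-p|<Y'$, slit along $p+[a,b]$. It gives the upper bound $C_{Y'}+C\ell/Y'$. Since $Y'$ is arbitrary,
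\begin{equation}\label{eq:Xi}
|\Xi(s)|\le\exp\{-\ell\omega(s-p)+o(\ell)\}
\end{equation}
uniformly on compact subsets of $\{\Re s>p\}\setminus\Z$.

The residue of $\Xi$ at $s=2$ is $-\Lambda(\mathbf 1_{\{0\}})$. Moreover, \eqref{eq:phi} and the formula for $\phi_s(0)$ give
\begin{equation}\label{eq:feq}
\Xi(s+2)+\lambda^2\Xi(s)=\Gamma(s)\cos(\pi s/2)\,\Lambda(e_s),\qquad\Re s>\max(p,0).
\end{equation}
So (i) follows from \eqref{eq:Xi}, with the maximum principle near the integers.

For (ii) we use the Borel transform $\hat F(\sigma)=\int F(u)\e^{\sigma u}\dd u$, taken along any ray from $0$ on which $\Re(\sigma u)<0$. As $F$ has exponential type zero, $\hat F$ is holomorphic in $\sigma\ne0$, and $F(u)=-\frac1{2\pi\ii}\oint\hat F(\sigma)\e^{-\sigma u}\dd\sigma$ over any contour around $0$ \cite[Chapter 5]{Boas}. Therefore
\begin{equation}\label{eq:borel}
\Lambda(f)=-\frac1{2\pi\ii}\oint\hat F(\sigma)\,t_0^\sigma\,\Lambda(e_{3+\sigma})\,\dd\sigma .
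\end{equation}
We integrate over the boundary of $\{|\sigma|\le Y,\ \Re\sigma\ge-\frac12\}$, with $Y\notin\Z$. By \eqref{eq:Xi} and \eqref{eq:feq}, on this contour
\[
|\Lambda(e_{3+\sigma})|\le\e^{-\ell\omega_*(\sigma)+o(\ell)},\qquad\omega_*(\sigma)=\min\{\omega(\sigma+3-p),\omega(\sigma+5-p)\}.
\]
By \eqref{eq:omega} and the positivity of $\omega$, we can fix $Y$ so large that on the whole contour
\begin{equation}\label{eq:gap}
\omega_*(\sigma)-\frac{1-\eps}K\Big(\Re\frac1\sigma\Big)_+\ge c_0>0 .
\end{equation}

It remains to bound $\hat F$. Let $\sigma=|\sigma|\e^{\ii\vartheta}$ with $0\le\vartheta\le\pi$; the other half-plane is symmetric. For small $\eps'>0$ put $\vartheta_1=\min(\vartheta,\frac\pi2-\eps')$, and integrate along $u=-r\e^{-2\ii\vartheta_1}$. Since $|\vartheta-2\vartheta_1|\le\vartheta_1$, on this ray
\[
T\Re\sqrt{-u}+\Re(\sigma u)\le(T\sqrt r-|\sigma|r)\cos\vartheta_1 .
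\]
Hence on the contour
\[
|\hat F(\sigma)|\le\ell^C\exp\Big\{\frac{T^2\cos\vartheta_1}{4|\sigma|}\Big\}
\le\ell^C\exp\Big\{\frac{(1-\eps)\ell}K\Big[\Big(\Re\frac1\sigma\Big)_++2\eps'\Big]\Big\}.
\]
Take $\eps'<c_0K/4$. As $|t_0^\sigma|\le\ell^C$, \eqref{eq:borel} and \eqref{eq:gap} prove (ii).
\end{proof}

\begin{lmm}\label{lmm:approx}
Fix a finite measure $\mu$ on $I$. For large $\ell$ there is a signed measure $\nu$ on $I$, with at most $C\ell$ atoms and $\|\nu\|\le\e^\ell$, such that
\[
\|\p_\lambda\rho_{\lambda,\mu}-\rho_{\lambda,\nu}\|_*\le\exp\big\{-2(1-2\eps)\,\eta(\lambda)\sqrt{\ell/K}\big\}.
\]
Here $C$ depends only on $I$.
\end{lmm}

\begin{proof}
Let $t_0$ be the largest element of $\N+\frac12$ with $T\le2(1-\eps)\sqrt{\ell/K}$. Let $\eta$ and $\psi$ be as in Lemma \ref{lmm:saddle}.

\emph{Step 1: duality.} By \eqref{eq:decay}, the map $g\mapsto(k^{2+p}\Delta^2g(k-1))_{k\ge1}$ sends $\rho_{\lambda,H}$ and $\p_\lambda\rho_{\lambda,H}$ to a bounded set of null sequences. By the Hahn--Banach theorem, the infimum of $\|\p_\lambda\rho_{\lambda,\mu}-\rho_{\lambda,\nu}\|_*$ over $\|\nu\|\le\e^\ell$ equals
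\[
\sup_\Lambda\Big(\Lambda(\p_\lambda\rho_{\lambda,\mu})-\e^\ell\max_{H\in I}|\Lambda(\rho_{\lambda,H})|\Big),
\]
with $\Lambda$ as in \eqref{eq:Lambda}. The bracket is negative unless \eqref{eq:vanish} holds with $C_0=\|\p_\lambda\rho_{\lambda,\mu}\|_*$. For such $\Lambda$ we will prove
\begin{equation}\label{eq:goal}
|\Lambda(\p_\lambda\rho_{\lambda,H})|\le T^C\e^{-\eta T},\qquad H\in I .
\end{equation}
This gives the lemma, except for the number of atoms.

To reduce that number, replace $\nu_+$ and $\nu_-$ by their Gauss quadratures with at most $n$ nodes. These are positive measures on $I$ with the same moments up to order $2n-1$. By \eqref{eq:phi}, the functions $H\mapsto k^{2+p}\Delta^2\rho_{\lambda,H}(k-1)$ are holomorphic and uniformly bounded in a complex neighborhood of $I$ that depends only on $I$. So they lie within $C\e^{-cn}$ of polynomials of degree $2n-1$ on $I$. The replacement therefore costs at most $C\e^{\ell-cn}$, which is negligible for $n=\lceil2\ell/c\rceil$.

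\emph{Step 2: Cauchy kernels.} Let $v\in\CC$ be at distance at least $\min(\psi,\log2)$ from $[u_1,\infty)$, and let $q_v(k)=k^{-3}/(v-u_k)$. With $S$ from Lemma \ref{lmm:S},
\[
q_v(k)=k^{-3}F(u_k)+\frac{k^{-3}S(u_k)}{S(v)(v-u_k)},\qquad F(u)=\frac{1-S(u)/S(v)}{v-u}.
\]
The entire function $F$ satisfies the hypothesis of Lemma \ref{lmm:orth}(ii) after division by $T^C\e^{2T}(1+|S(v)|^{-1})$. This follows from Lemma \ref{lmm:S}(i) and \eqref{eq:P}, with the maximum principle and \eqref{eq:sqrt} when $|u-v|<1$.

In the second term, $S(u_k)=0$ for $k<t_0$. For $k>t_0$ we have $P(u_k)=0$, so $|S(u_k)|\le\Pi(u_k)$. As $2+p<3$, this term has seminorm $\|\cdot\|_*$ at most $T^C/|S(v)|$. By Lemma \ref{lmm:S}(ii),
\begin{equation}\label{eq:qv}
|\Lambda(q_v)|\le\e^{-c\ell}+\big(T(2+|v|)\big)^C\e^{-TP(v)} .
\end{equation}

\emph{Step 3: expansion of $\p_\lambda\rho_{\lambda,H}$.} Let $s=2-2H$. Differentiate \eqref{eq:phi} in $\lambda$ and insert, with $y=x^2/\lambda^2$,
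\[
\frac1{(1+y)^2}=\sum_{j<J}(j+1)(-y)^j+(-y)^J\Big(\frac J{1+y}+\frac1{(1+y)^2}\Big).
\]
This gives
\[
\p_\lambda\rho_{\lambda,H}(t)=\sum_{j<J}A_jt^{-s-2j}+R_J(t),\qquad|A_j|\le C(j+1)\Gamma(2j+s)\lambda^{-2j}.
\]
For $|\arg t|\le\psi$ and $|t|\ge\frac12$, move the rays in \eqref{eq:phi} to $\arg x=\pm(\frac\pi2-\vartheta)$ with small $\vartheta>0$. There $|1+y|\ge\sin2\vartheta$, so for $J\ge1$
\[
|R_J(t)|\le CJ\vartheta^{-2}\lambda^{-2J}\Gamma(2J+s)\,(\Re t-\vartheta|t|)^{-2J-s}.
\]
A fixed $\vartheta$ gives $R_J(t)=O(|t|^{-2J})$ for fixed $J$. Taking $\vartheta=c/|t|$ and using Stirling's formula, we get
\begin{equation}\label{eq:rem}
|R_J(t)|\le C|t|^C\e^{-\lambda\Re t}\qquad\text{if }2J=\lambda\Re t+O(1).
\end{equation}
For $j\ge2$ put $\mathsf t_j=2j/(\lambda\cos\psi)$. Stirling's formula also gives, for every value of $\arg t$,
\begin{equation}\label{eq:term}
|A_jt^{3-s-2j}|\le Cj^C\e^{-2j}/|t|\qquad\text{if }|t|\ge\mathsf t_j .
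\end{equation}
Fix $j_0\ge2$ with $\mathsf t_{j_0}\ge1$. By Lemma \ref{lmm:orth}(i), the value at $k=0$ and the terms with $j<j_0$ contribute $O(\e^{-c\ell})$ to \eqref{eq:goal}. It remains to bound $\Lambda(R_{j_0})$.

\emph{Step 4: the contour.} Write $t=t_0\e^v$. Define a piecewise holomorphic function by
\[
\Phi(v)=\begin{cases}
t^3R_{j_0}(t),&|\Im v|<\psi,\ |t|>\frac12,\\[3pt]
\displaystyle\sum_{j\ge j_0:\ \mathsf t_j<|t|}A_jt^{3-s-2j},&\psi<|\Im v|<2(\eta+1)^2(1+(\Re v)_+),
\end{cases}
\]
and by $\Phi=0$ elsewhere. By Step 3, $|\Phi(v)|\le C/|t|$. Add Cauchy's formulas for the pieces in $\Re v<X$ and let $X\to\infty$. This gives
\[
R_{j_0}(k)=\frac1{2\pi\ii}\int[\Phi](v)\,q_v(k)\,\dd v,\qquad k\ge1,
\]
where $[\Phi]$ is the jump of $\Phi$ and the integral runs over the edges of the pieces. There are three kinds of edges. Put $y=\lambda|t|\cos\psi$.
\begin{itemize}
\item On the outer boundary, including the segment $|t|=\frac12$, the jump is at most $C/|t|$. There $P\ge\eta$ for large $\ell$, by \eqref{eq:sqrt} and \eqref{eq:P}.
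\item On the lines $|\Im v|=\psi$ the jump is $\pm t^3R_J(t)$ with $J=\max(j_0,\lceil y/2\rceil)$. By \eqref{eq:rem} it is at most $Cy^C\e^{-y}$. By Lemma \ref{lmm:saddle}(i), $TP(v)\ge(\eta T-y)_+$.
\item On the vertical segments $|t|=\mathsf t_j$, $|\Im v|\ge\psi$, we have $y=2j$. By \eqref{eq:term} the jump is at most $Cy^C\e^{-y}$. Again $TP(v)\ge(\eta T-y)_+$, because $P$ increases with $|\Im v|$.
\end{itemize}
So the jump is integrable. As $\|q_v\|_*\le C$, we may apply $\Lambda$ under the integral and use \eqref{eq:qv}. The term $\e^{-c\ell}$ there is negligible, since $T=O(\sqrt\ell)$. The outer boundary contributes at most $T^C\e^{-\eta T}$. The other edges contribute at most
\[
T^C\int_0^\infty(1+y)^C\e^{-\max(y,\eta T)}\,\dd y\le T^C\e^{-\eta T}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{thm}\label{thm:lower}
Let $(\lambda,\mu)\in\Theta$ satisfy $\lambda>\lambda_{\inf}$, $\mu(I)<s_{\sup}$ and $\mu(\{H_{\sup}\})>0$. Let $\eps>0$ and
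\[
\xi_N=N^{-1/2}\exp\big\{(\kappa(\lambda)-\eps)\sqrt{\log N}\big\}.
\]
There are nonnegative measures $\nu_{1,N},\nu_{2,N}$ on $I$, with at most $C\log N$ atoms and with masses tending to zero, such that
\[
\theta_{1,N}=(\lambda,\mu+\nu_{1,N}),\qquad\theta_{2,N}=(\lambda-\xi_N,\mu+\nu_{2,N})
\]
belong to $\Theta$ for large $N$, and $\mathrm{TV}_N(\theta_{1,N},\theta_{2,N})\to0$. Here $C$ depends only on $I$.
\end{thm}

\begin{proof}
Let $\ell=\frac12(1-\eps')\log N$, and apply Lemma \ref{lmm:approx} with $\eps'$ in place of $\eps$. If $\eps'$ is small, it gives $\nu$ with $\|\nu\|\le\e^\ell$ and
\[
\|\p_\lambda\rho_{\lambda,\mu}-\rho_{\lambda,\nu}\|_*\le\exp\big\{-(\kappa(\lambda)-\eps/2)\sqrt{\log N}\big\}.
\]
Take $\nu_{1,N}=\xi_N\nu_-$ and $\nu_{2,N}=\xi_N\nu_+$. Their masses are at most $\xi_N\e^\ell=N^{-\eps'/2+o(1)}$. By Taylor's formula in $\lambda$ and \eqref{eq:decay},
\begin{align*}
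\|\rho_{\theta_{1,N}}-\rho_{\theta_{2,N}}\|_*&\le\xi_N\|\p_\lambda\rho_{\lambda,\mu}-\rho_{\lambda,\nu}\|_*+C\xi_N^2\e^\ell\\
&\le CN^{-1/2}\exp\big\{-\tfrac\eps2\sqrt{\log N}\big\}.
\end{align*}
By \eqref{eq:sdf} we also have $\bar f_{\theta_{1,N}}\ge c|x|^{-\beta}$ and $|\bar f_{\theta_{1,N}}-\bar f_{\theta_{2,N}}|\le C\xi_N\e^\ell|x|^{-\beta}$. Lemma \ref{lmm:tv} completes the proof.
\end{proof}

We can now state the main result in full.

\begin{thm}\label{thm:main}
For every step $\alpha>0$,
\[
\lim_{N\to\infty}\frac1{\sqrt{\log N}}\log\Big(\sqrt N\,\inf_{\tilde\lambda}\sup_{\theta\in\Theta}\big(\E_\theta|\tilde\lambda-\lambda|^2\big)^{1/2}\Big)
=\eta(\alpha\lambda_{\sup})\sqrt{\frac2{K(a,b)}},
\]
and the GMM estimator $\hat\lambda_N$ attains this limit. The limit is unchanged if $\Theta$ is restricted to countable mixtures, or to mixtures of at most $n_N$ components, where $n_N\ge C\log N$ and $C$ depends only on $I$.
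\end{thm}

\begin{proof}
Since $\eta$ increases, the upper bound follows from Theorem \ref{thm:upper}. For the lower bound, apply Theorem \ref{thm:lower} at $(\lambda_{\sup},s_{\inf}\delta_{H_{\sup}})$. For any estimator, the probabilities of an error of at least $\xi_N/2$ under $\theta_{1,N}$ and under $\theta_{2,N}$ add up to at least $1-\mathrm{TV}_N(\theta_{1,N},\theta_{2,N})$. So for large $N$ one of the two root mean square errors is at least $\xi_N/4$. Both parameters have $O(\log N)$ components, and $\eps$ is arbitrary.
\end{proof}

\begin{rem}
Theorems \ref{thm:upper} and \ref{thm:lower} have the same constant $\kappa(\lambda)$. So the estimator is also optimal, at this precision, in shrinking neighborhoods of each point covered by Theorem \ref{thm:lower}. These points include a single fractional Ornstein--Uhlenbeck process with index $H_{\sup}$. For the $n$-component models of \cite{AS2}, it follows that no estimator has mean square error $O(1/N)$ uniformly in $n$, even in such a neighborhood.
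\end{rem}

\begin{rem}
Theorem \ref{thm:main} determines the risk up to a factor $\exp\{o(\sqrt{\log N})\}$. We do not determine that factor, and we prove no limit law for $\hat\lambda_N$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AM} A. Al-Harby and E. Mliki, \emph{Plug-in inference for multi-mixed fractional Brownian motion with drift and unknown Hurst indices}, arXiv:2609.16976 (2026).

\bibitem{BV} L. A. Barboza and F. G. Viens, \emph{Parameter estimation of Gaussian stationary processes using the generalized method of moments}, Electron. J. Stat., 11 (2017), pp. 401--439.

\bibitem{Boas} R. P. Boas, \emph{Entire Functions}, Academic Press, New York, 1954.

\bibitem{CSZ} C. Cai, Y. Shang and C. Zhang, \emph{Local asymptotic normality for mixed fractional Ornstein--Uhlenbeck process under high-frequency observation}, arXiv:2603.16785 (2026).

\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima, \emph{Fractional Ornstein--Uhlenbeck processes}, Electron. J. Probab., 8 (2003), no. 3.

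\bibitem{CK} P. Chigansky and M. Kleptsyna, \emph{Statistical analysis of the mixed fractional Ornstein--Uhlenbeck process}, arXiv:1507.04194 (2015).

\bibitem{DL} D. L. Donoho and R. C. Liu, \emph{Geometrizing rates of convergence, II}, Ann. Statist., 19 (1991), pp. 633--667.

\bibitem{Doob} J. L. Doob, \emph{The Brownian movement and stochastic equations}, Ann. of Math., 43 (1942), pp. 351--369.

\bibitem{DS} P. D. Dragnev and E. B. Saff, \emph{Constrained energy problems with applications to orthogonal polynomials of a discrete variable}, J. Anal. Math., 72 (1997), pp. 223--259.

\bibitem{Hansen} L. P. Hansen, \emph{Large sample properties of generalized method of moments estimators}, Econometrica, 50 (1982), pp. 1029--1054.

\bibitem{HN} Y. Hu and D. Nualart, \emph{Parameter estimation for fractional Ornstein--Uhlenbeck processes}, Statist. Probab. Lett., 80 (2010), pp. 1030--1038.

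\bibitem{KL} M. L. Kleptsyna and A. Le Breton, \emph{Statistical analysis of the fractional Ornstein--Uhlenbeck type process}, Stat. Inference Stoch. Process., 5 (2002), pp. 229--248.

\bibitem{Langevin} P. Langevin, \emph{Sur la th\'eorie du mouvement brownien}, C. R. Acad. Sci. Paris, 146 (1908), pp. 530--533.

\bibitem{AS1} H. Maleki Almani and T. Sottinen, \emph{Multi-mixed fractional Brownian motions and Ornstein--Uhlenbeck processes}, Mod. Stoch. Theory Appl., 10 (2023); arXiv:2103.02978.

\bibitem{AS2} H. Maleki Almani and T. Sottinen, \emph{Parameter estimation for multi-mixed fractional Ornstein--Uhlenbeck processes by generalized method of moments}, arXiv:2401.05114 (2024).

\bibitem{PW} Y. Polyanskiy and Y. Wu, \emph{Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens}, arXiv:1902.05616 (2019).

\bibitem{Rakhmanov} E. A. Rakhmanov, \emph{Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable}, Sb. Math., 187 (1996), pp. 1213--1228.

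\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Trefethen} L. N. Trefethen, \emph{Quantifying the ill-conditioning of analytic continuation}, BIT, 60 (2020), pp. 901--915.

\bibitem{UO} G. E. Uhlenbeck and L. S. Ornstein, \emph{On the theory of the Brownian motion}, Phys. Rev., 36 (1930), pp. 823--841.

\bibitem{WY} Y. Wu and P. Yang, \emph{Optimal estimation of Gaussian mixtures via denoised method of moments}, Ann. Statist., 48 (2020); arXiv:1807.07237.

\end{thebibliography}

\end{document}
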